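\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\fo}{f_1^*}
\newcommand{\ft}{f_2^*}
\newcommand{\fy}{f_y^*}
\newcommand{\gx}{g_x^*}
\newcommand{\gy}{g_y^*}
\newcommand{\go}{g_0^*}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\js}{\langle s\rangle}

\title{Counting small-amplitude oscillations at a cusped node\\ without blow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two identical, mutually inhibitory slow-fast units can perform small-amplitude oscillations
(SAOs) near a cusp of their critical manifold. A theorem of Pedersen relates such a cusp to a
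singular Hopf bifurcation and counts the SAOs by appeal to a blow-up analysis. We give a
short direct proof. By symmetry, the difference between the two units solves a planar linear
system along every trajectory near the cusp. One quadratic identity traps its polar angle
between two curves built from Hermite polynomials, throughout the passage.
Under Pedersen's sign and non-degeneracy conditions, suppose the cusp is a node whose ratio
$\mu$ of transverse to symmetric eigenvalue is not an integer. We show that, for sufficiently
separated time scales, non-symmetric trajectories arriving along the attracting sheet perform
exactly $\lfloor\mu\rfloor$ SAOs when $\mu>1/2$. This includes the whole range $\mu>1$ in
which the theorem predicts SAOs. For $0<\mu\le1/2$ we obtain the count, which is zero, for
trajectories starting close to the symmetric subspace. The singular Hopf bifurcation occurs
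when a parameter moves a symmetric equilibrium transversally through the cusp.
\end{abstract}

\section{Introduction}

In many slow-fast models of neural activity, large excursions are separated by
small-amplitude oscillations (SAOs), a pattern known as mixed-mode oscillation
\cite{desroches2012}. At a folded node the SAOs are governed by a ratio of eigenvalues,
through the Weber or Hermite equation \cite{benoit1990,wechselberger2005}. Kristiansen and
Pedersen \cite{kristiansen2023} found a similar law for two repulsively coupled
FitzHugh-Nagumo units, where the folded singularity lies at a cusp of the critical manifold.
Pedersen \cite[Theorem~1]{pedersen2026} extended it to general symmetric pairs with mutual
inhibition, and related the cusp to a singular Hopf bifurcation. Vo and Wang \cite{vo2026}
then studied a class of nonlinear couplings, allowing either eigenvalue to be the stronger one.

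These three works on the cusp all rely on blow-up. In particular, \cite{pedersen2026} reduces
to a center manifold and then invokes the analysis of \cite{kristiansen2023}. That route
requires extending the slow manifolds through the charts of the blow-up, studying a Weber
equation of non-integer order, and passing from this variational equation to actual
trajectories.

Here we replace those steps by one comparison argument, applied directly to a trajectory of the
four-dimensional system. Its core is the identity \eqref{eq:key} below. Besides calculus, we
use only the center manifold theorem, Tikhonov's theorem away from the cusp, and Hopf's theorem.
The statement in \cite{pedersen2026} leaves the bifurcation parameter and the class of
trajectories implicit, and prints the eigenvalues in the reverse of the order used in
\cite{kristiansen2023}. Remark~\ref{rem:reading} explains how we make it precise.

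Comparing polar angles is the classical method of Sturm and Pr\"ufer
\cite{prufer1926,simon2005}, and Hermite polynomials are well known to solve the variational
equation at integer eigenvalue ratios \cite{wechselberger2005}. Our center manifold and Hopf
computations follow \cite{kristiansen2023,pedersen2026}, and the fact that the whole attracting
sheet flows locally into the node appears in \cite{kristiansen2023,vo2026}. The step that we
have not seen elsewhere is to stretch the Hermite solutions so that they become strict barriers
on the whole real line. They then survive the nonlinear terms, and no matching is needed.

Section~\ref{sec:framework} contains the setting, the theorem and its proof.
Section~\ref{sec:fhn} checks the result on the FitzHugh-Nagumo model, and
Section~\ref{sec:discussion} discusses its scope.

\section{A direct approach to cusped singularities}
\label{sec:framework}

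Let $f$ and $g$ be smooth, let $0<\epsilon\ll1$, and consider
\begin{equation}
\dot x_i=f(x_i,x_j,y_i),\qquad \dot y_i=\epsilon g(x_i,y_i),\qquad \{i,j\}=\{1,2\}.
\label{eq:full}
\end{equation}
The \emph{layer problem} is \eqref{eq:full} with $\epsilon=0$. Its equilibria form the critical
manifold $\mathcal S$. The attracting sheet $\mathcal S_a$ is the part where both fast
eigenvalues have negative real part. The \emph{reduced problem} is $dy_i/d\tau=g(x_i,y_i)$ on
$\mathcal S$, with slow time $\tau=\epsilon t$.

We use three classical results in the following forms.
\begin{itemize}
\item \emph{Center manifold theorem} \cite{haragus2011}. If a smooth vector field vanishes at
the origin and commutes with a linear reflection, then it has a locally invariant manifold
tangent to the center subspace and symmetric under the reflection. It can be taken of any
finite smoothness.
\item \emph{Tikhonov's theorem} \cite{tikhonov1952,fenichel1979}. Suppose the layer orbit of $p$
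converges to $p_0\in\mathcal S_a$, and the reduced orbit of $p_0$ stays in $\mathcal S_a$ for
$0\le\tau\le\tau_1$. Then, as $\epsilon\to0$, the solution starting at $p$ converges to this
reduced orbit uniformly on $[\tau_0,\tau_1]$, for each $\tau_0>0$.
\item \emph{Hopf's theorem} \cite{guckenheimer1983}. Periodic orbits bifurcate from an
equilibrium when a simple pair of non-real eigenvalues crosses the imaginary axis with nonzero
speed and no other eigenvalue lies on that axis. The bifurcation is called \emph{singular}
when the frequency is of order $\sqrt\epsilon$.
\end{itemize}

\subsection{Geometry at the cusp}

Subscripts $1,2,y$ on $f$ and $x,y$ on $g$ denote partial derivatives. A star denotes evaluation
at a symmetric point $p^*=(x^*,x^*,y^*,y^*)$, and $\go=g(x^*,y^*)$.

\begin{definition}[\cite{pedersen2026}]
A symmetric point $p^*\in\mathcal S$ with $\fy\ne0$ is a \emph{non-degenerate cusped
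singularity} if
\[
\fo=\ft\qquad\text{and}\qquad
D^*:=f_{11}^*-f_{22}^*-\frac{2\fo}{\fy}\,(f_{1y}^*-f_{2y}^*)\ne0.
\]
\end{definition}

Throughout, $p^*$ is such a point and the coupling is inhibitory, so that $\fo=\ft<0$. As in
\cite{pedersen2026}, we set
\begin{align*}
\Omega&=f_{1y}^*-f_{2y}^*-\frac{\fy}{2\fo}(f_{11}^*-f_{22}^*)=-\frac{\fy D^*}{2\fo}\ne0,\\
\Gamma&=\frac{f_{111}^*-3f_{112}^*+3f_{122}^*-f_{222}^*}{6}
-\frac{(f_{11}^*-f_{22}^*)(f_{11}^*-2f_{12}^*+f_{22}^*)}{4\fo},
\end{align*}
and use the coordinates $(v,u,w,z)$ given by
\[
x_{1,2}=x^*+v\pm u,\qquad y_{1,2}=y^*+w\pm z.
\]
Exchanging the units is the reflection $(u,z)\mapsto(-u,-z)$. The symmetric subspace $u=z=0$
is invariant and meets $\mathcal S$ in a curve $\gamma$.

We count oscillations as in \cite[Section~1.4]{kristiansen2023}. One SAO is a half turn of
$(u,z)$ about the origin between consecutive zeros of $u$. Thus the number $n_{\mathrm{SAO}}$
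of SAOs is the number of zeros of $u$ minus one.

\subsection{Center manifold coordinates and the reduced flow}

We use the center manifold as a change of coordinates, so that trajectories off the manifold
are also covered.

\begin{lemma}[Factorized form]
\label{lem:cm}
System \eqref{eq:full}, extended by $\dot\epsilon=0$, has an attracting center manifold
$v=h(u,w,z,\epsilon)$ at $p^*$. With $\rho=v-h$, the system near $p^*$ is exactly
\begin{equation}
\dot\rho=-l\rho,\qquad \dot u=au+bz,\qquad \dot w=\epsilon e,\qquad \dot z=\epsilon(cu+dz).
\label{eq:factor}
\end{equation}
The coefficients are functions of $(\rho,u,w,z,\epsilon)$ of any prescribed finite smoothness.
At the origin $(l,b,c,d,e)=(-2\fo,\fy,\gx,\gy,\go)$, and
\begin{equation}
a=\Omega w+\Gamma u^2+\Oh(w^2+u^4+\epsilon+|\rho|).
\label{eq:a}
\end{equation}
Setting $\rho=0$ gives a three-dimensional slow-fast system with critical manifold
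\begin{equation}
\mathcal S:\quad z=Q(u,w)=-\frac{u}{\fy}\bigl(\Omega w+\Gamma u^2+\Oh(w^2+u^4)\bigr).
\label{eq:Q}
\end{equation}
If $\Gamma\neq0$, then $\mathcal S$ has a cusp singularity at the origin.
\end{lemma}

\begin{proof}
\textbf{Step 1: The form of the equations.}
The $v$-axis is an eigendirection of the extended system with eigenvalue $2\fo<0$, and all
other eigenvalues vanish. Hence there is a center manifold $v=h$, with $h$ even in $(u,z)$.
By invariance, $\dot\rho$ is divisible by $\rho$. Any function $F$ that is odd in $(u,z)$ can
be written as
\[
F=\frac{F|_{z=0}}{u}\,u+\frac{F-F|_{z=0}}{z}\,z,
\]
where both quotients are regular and even in $(u,z)$. Applying this to $\dot u$ and
$\dot z/\epsilon$ gives \eqref{eq:factor}. The values at the origin are read off from
\eqref{eq:full}.

\smallskip
\textbf{Step 2: The coefficient $a$.}
At $z=\epsilon=0$, Taylor's formula gives
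\begin{align*}
\dot v&=2\fo v+\fy w+\tfrac12(f_{11}^*-2f_{12}^*+f_{22}^*)u^2+\Oh(v^2+w^2+u^4),\\
\dot u/u&=(f_{11}^*-f_{22}^*)v+(f_{1y}^*-f_{2y}^*)w\\
&\qquad+\tfrac16(f_{111}^*-3f_{112}^*+3f_{122}^*-f_{222}^*)u^2+\Oh(v^2+w^2+u^4).
\end{align*}
There $h=\Oh(|w|+u^2)$ and $h_u=\Oh(u)$, by evenness. So on the manifold
$\dot v=h_u\dot u=\Oh(w^2+u^4)$. Solving the first line for $v$ and inserting the result in the
second gives \eqref{eq:a}.

\smallskip
\textbf{Step 3: The cusp.}
Equilibria of the layer problem satisfy $\rho=0$ and $au+bz=0$. The implicit function theorem
gives $z=Q(u,w)$, odd in $u$. On this graph $b=\fy+\Oh(|w|+u^2)$, so $Q=-ua/b$ yields
\eqref{eq:Q}. At the origin $Q_u=Q_{uu}=0$, while $Q_{uw}$ and $Q_{uuu}$ are nonzero if
$\Gamma\ne0$. These are the conditions for a cusp of the projection $(u,w)\mapsto(w,Q)$.
\end{proof}

\begin{lemma}[Reduced flow]
\label{lem:reduced}
Let $\Omega\go>0$ and $\Gamma>0$. Up to a common positive factor, the eigenvalues of the
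desingularized reduced problem at $p^*$ are
\begin{equation}
\lambda_1=-\Omega\go\quad\text{(along $\gamma$)},\qquad
\lambda_2=\fy\gx+\Omega\go\quad\text{(transverse to $\gamma$)}.
\label{eq:eig}
\end{equation}
If $\lambda_2<0$, every reduced orbit starting in $\mathcal S_a\setminus\gamma$ near $p^*$
stays in $\mathcal S_a\setminus\gamma$, remains near $p^*$, and tends to $p^*$ with
$\Omega w<0$. If $\lambda_2/\lambda_1>1/2$, then also $u^2/|w|\to0$ along the orbit.
\end{lemma}

\begin{proof}
Put $\chi=-\fy Q_u=\Omega w+3\Gamma u^2+\Oh(w^2+u^4)$. The fast eigenvalues on $\mathcal S$ are
$-l<0$ and $\partial_u\dot u=-Q_u\,\partial_z\dot u$, so $\mathcal S_a=\{\chi<0\}$. The reduced
problem is $w'=e$, $Q_uu'+Q_we=cu+dQ$. Multiplying this vector field by $-\chi$ desingularizes it:
\[
u'=\fy(cu+dQ-eQ_w)=(\lambda_2+o(1))\,u,\qquad w'=-\chi e,
\]
where $o(1)$ refers to $(u,w)\to0$. This gives \eqref{eq:eig}.

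For $\lambda_2<0$ the origin is a stable node, and the line $u=0$ is invariant. Where $\chi=0$
and $u\ne0$ we have $\chi'=\chi_uu'=(6\Gamma\lambda_2+o(1))u^2<0$. Hence orbits cannot leave
$\mathcal S_a\setminus\gamma$. Since $\Gamma>0$, on $\mathcal S_a$ we have $\Omega w<0$ and
$|\chi|\le(1+o(1))|\Omega w|$. Therefore
$(\log(u^2/|w|))'\le2\lambda_2-\lambda_1+o(1)$, which proves the last claim.
\end{proof}

\subsection{Hermite barriers}

The next lemma does the counting. Write $\js=1+|s|$ and consider
\begin{equation}
u'=A(s)u-B(s)\zeta,\qquad \zeta'=C(s)u+D(s)\zeta
\label{eq:lin}
\end{equation}
with continuous coefficients. The Hermite polynomial $H_m=(-1)^me^{s^2/2}(d/ds)^me^{-s^2/2}$
is monic of degree $m$ and has $m$ simple real zeros. For $m\ge1$,
\begin{equation}
H_{m-1}'=sH_{m-1}-H_m,\qquad H_m'=mH_{m-1}.
\label{eq:hermite}
\end{equation}
Thus $(H_{m-1},H_m)$ is a nowhere vanishing solution of \eqref{eq:lin} for
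$(A,B,C,D)=(s,1,m,0)$. When $C$ lies between two integers, we compare with the two corresponding
solutions, after stretching their second components.

\begin{lemma}[Counting zeros]
\label{lem:count}
Let $0<\nu<\mu$ with $\mu\notin\mathbb N$, and let $n=\lfloor\mu\rfloor$. There are constants
$\eta>0$ and $K,L\ge1$ with the following property. Let $(u,\zeta)$ solve \eqref{eq:lin} on
$[s_0,s_1]$, where $s_0\le-L$, and assume:
\begin{itemize}
\item[(H1)] $|B-1|\le\eta$, $\ |C-1-\mu|\le\eta$, $\ |D|\le\eta/\js$ and $A\ge s-\eta\js$;
\item[(H2)] $A\le s+\eta\js$ wherever $s\le L+1$;
\item[(H3)] $u\ne0$ and $|\zeta/(su)-1|\le\eta$ at $s=s_0$.
\end{itemize}
Then, wherever $s\le L+1$,
\begin{equation}
|u|+|\zeta|/\js\le K\,|u(s_0)|\,\bigl(\js/|s_0|\bigr)^{\nu}.
\label{eq:decay}
\end{equation}
If $s_1\ge L+1$, then $u$ has exactly $n+1$ zeros in $[s_0,s_1]$. They lie in $[-L,L+1]$, and
$(u,\zeta)$ makes a half turn between consecutive ones.
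\end{lemma}

\begin{proof}
Fix $\kappa>1$ so close to $1$ that
\[
\kappa(n+1)<1+\mu<(n+2)/\kappa,\qquad \kappa(1+\nu)<1+\mu.
\]
Take $\eta\in(0,1)$ small enough for Step~1, and such that
\begin{equation}
\omega:=1-\eta-\frac{1+3\eta}{\kappa(1-\eta)}>0,\qquad
\frac{1+\mu-\eta}{\kappa(1+\eta)}-\eta\ge1+\nu.
\label{eq:eta}
\end{equation}
The first inequality implies $\kappa(1-\eta)>1+\eta$. Then take $L>1/\omega$ such that
\begin{equation}
\Bigl|\frac{H_m}{sH_{m-1}}-1\Bigr|\le\eta\qquad\text{for }|s|\ge L,\quad m=n+1,\,n+2.
\label{eq:L}
\end{equation}

\textbf{Step 1: The barriers.}
We may assume $u(s_0)>0$. Let $\theta$ be the continuous polar angle of $(u,\zeta)$, with
$\theta(s_0)\in(-\pi/2,0)$. Then
\[
(u^2+\zeta^2)\,\theta'=Cu^2-(A-D)u\zeta+B\zeta^2.
\]
The zeros of $u$ occur where $\theta$ meets one of the levels $\pi/2+j\pi$. There
$\theta'=B>0$, so each level is met at most once, and from below.

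For $k>0$ let $\phi$ be the continuous polar angle of $(-1)^{m-1}(H_{m-1},kH_m)$, with
$\phi(-\infty)=-\pi/2$. By \eqref{eq:hermite},
\[
(H_{m-1}^2+k^2H_m^2)\,\phi'=k\,(mH_{m-1}^2-sH_{m-1}H_m+H_m^2).
\]
So $\phi$ also crosses the levels upwards, once at each of the $m-1$ zeros of $H_{m-1}$.
Subtracting, we find that wherever $\theta=\phi$,
\begin{equation}
\begin{split}
(H_{m-1}^2+k^2H_m^2)(\theta-\phi)'
={}&(C-km)H_{m-1}^2+k(kB-1)H_m^2\\
&-k(A-D-s)H_{m-1}H_m .
\end{split}
\label{eq:key}
\end{equation}
Let $\phi_-$ correspond to $(m,k)=(n+1,\kappa)$, and $\phi_+$ to $(m,k)=(n+2,1/\kappa)$.
For small $\eta$, the coefficients of the two squares are bounded away from zero. Both are
positive for $\phi_-$ and both are negative for $\phi_+$.

Since $H_{m-1}^2+H_m^2$ is a positive polynomial of degree $2m$, a constant multiple of it
bounds $\js|H_{m-1}H_m|$ on all of $\mathbb R$. For $s\le L+1$ we have $|A-D-s|\le2\eta\js$.
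So, for small $\eta$, the right side of \eqref{eq:key} is positive there for $\phi_-$ and
negative for $\phi_+$. For $s>L+1$ it stays negative for $\phi_+$, because $H_{m-1}H_m>0$ and
only the lower bound on $A$ is needed.

At $s_0$ we have $\phi_-<\theta<\phi_+$, by (H3), \eqref{eq:L} and $\kappa(1-\eta)>1+\eta$.
The signs just found exclude a first contact, so
\begin{equation}
\theta>\phi_-\quad\text{for }s\le L+1,\qquad\qquad \theta<\phi_+\quad\text{on all of }[s_0,s_1].
\label{eq:trap}
\end{equation}

\textbf{Step 2: The count.}
Since $\theta<\phi_+<\pi/2+(n+1)\pi$, only the levels $j=0,\dots,n$ can be met. None is met for
$s\le-L$, where $\phi_+<0$. It remains to show that the level $j=n$ is reached by $s=L+1$.

Suppose not. On $[L,L+1]$ we then have $n\pi<\phi_-<\theta<n\pi+\pi/2$, so $T=\zeta/u$ is
finite and $T>\kappa(1-\eta)s>s$. Also $A-D\le(1+3\eta)s$ there. Hence
\[
T'=C-(A-D)T+BT^2\ge\omega T^2 .
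\]
This gives $0<1/T(L+1)\le1/T(L)-\omega<1/L-\omega<0$, a contradiction.

\smallskip
\textbf{Step 3: The amplitude.}
For $s\le-L$, \eqref{eq:L} and \eqref{eq:trap} give
$(1-\eta)/\kappa\le\zeta/(su)\le\kappa(1+\eta)$. By \eqref{eq:eta},
\[
(\log|\zeta|)'=Cu/\zeta+D\le-(1+\nu)/|s|.
\]
So $|\zeta(s)|\le|\zeta(s_0)|\,|s/s_0|^{1+\nu}$. As $|u|$ is comparable to $|\zeta/s|$, this
proves \eqref{eq:decay} for $s\le-L$. On $[-L,L+1]$ the coefficients are uniformly bounded, and
Gronwall's inequality extends the estimate.
\end{proof}

\subsection{Singular Hopf bifurcation and the number of SAOs}

At a symmetric equilibrium, the Jacobian of \eqref{eq:full} splits into a $(v,w)$-block and a
$(u,z)$-block,
\[
J_s=\begin{pmatrix}f_1+f_2&f_y\\ \epsilon g_x&\epsilon g_y\end{pmatrix},\qquad
J_a=\begin{pmatrix}f_1-f_2&f_y\\ \epsilon g_x&\epsilon g_y\end{pmatrix}.
\]

\begin{theorem}[{cf.\ \cite[Theorem~1]{pedersen2026}}]
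\label{thm:main}
Let $p^*$ be a non-degenerate cusped singularity of \eqref{eq:full} such that
\[
\begin{array}{lll}
\text{\rm(C1)}\ \ \ft<0,\quad&\text{\rm(C2)}\ \ \gy\le0,\quad&\text{\rm(C3)}\ \ \fy\gx<0,\\[2pt]
\text{\rm(C4)}\ \ \Gamma\ne0,&\text{\rm(C5)}\ \ \go\ne0,&
\text{\rm(C6)}\ \ \go\Omega>0\text{ and }\Gamma>0.
\end{array}
\]
\begin{itemize}
\item[(i)] Replace $g$ by $g-\sigma$, and let $\sigma_0=\go$. For $0<\epsilon\ll1$, a symmetric
equilibrium $\Oh(\epsilon)$-close to $p^*$ undergoes a singular Hopf bifurcation at a value
$\sigma=\sigma_0+\Oh(\epsilon)$ where $f_1-f_2=-\epsilon g_y$. The critical eigenvalues belong
to $J_a$ and equal
\[
\pm i\sqrt{\epsilon|\fy\gx|}+\Oh(\epsilon^{3/2}).
\]
The same holds in any smooth family $(f,g)_\sigma$ in which a branch of symmetric equilibria
passes, at $\sigma=\sigma_0$, through a cusped singularity satisfying (C1)--(C3), with
$d(f_1-f_2)/d\sigma\ne0$ along the branch.

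\item[(ii)] The center manifold reduction at $p^*$ is a three-dimensional slow-fast system
whose critical manifold has a cusp. Suppose that the eigenvalues \eqref{eq:eig} are negative
and that $\mu=\lambda_2/\lambda_1\notin\mathbb N$, and fix $\nu\in(0,\mu)$. Every sufficiently
small closed ball $\Nb$ about $p^*$ contains a neighborhood $\Nb_0$ of $p^*$ with the following
property. Consider a trajectory of \eqref{eq:full} in either of two cases.
\begin{itemize}
\item[(a)] We have $\mu>1/2$, as holds whenever $\lambda_2<\lambda_1<0$. The initial point is
any point, independent of $\epsilon$, whose layer orbit converges to a point of
$(\mathcal S_a\setminus\gamma)\cap\Nb_0$. We discard the initial fast transient, that is, the
slow times before an arbitrarily small fixed $\tau_0>0$.
\item[(b)] The ratio $\mu>0$ is unrestricted. The initial point lies on
$\mathcal S_a\cap\Nb_0$, with $w$ independent of $\epsilon$ and $0<|u|\le\epsilon^{1/4}$.
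\end{itemize}
Then, for $0<\epsilon\ll1$, $u$ has exactly $\lfloor\mu\rfloor+1$ zeros before the trajectory
leaves $\Nb$, and
\[
n_{\mathrm{SAO}}=\left\lfloor\frac{\lambda_2}{\lambda_1}\right\rfloor .
\]
During these SAOs, $u=\Oh(\epsilon^{\nu/2})$ and $z=\Oh(\epsilon^{(1+\nu)/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part (i).}
The symmetric equilibria are the points of $\gamma$ where $g=\sigma$. Parametrize $\gamma$ by
$x=x_1=x_2$. At $p^*$ we have $dy/dx=-2\fo/\fy$, and so
\[
\frac{dg}{dx}=\frac{\fy\gx-2\fo\gy}{\fy}\ne0,\qquad \frac{d(f_1-f_2)}{dx}=D^*\ne0,
\]
the first by (C1)--(C3). Thus $g-\sigma$ is a family of the general kind in the statement.

In any such family, the implicit function theorem shows that
$\operatorname{tr}J_a=f_1-f_2+\epsilon g_y$ has a simple zero at some
$\sigma=\sigma_0+\Oh(\epsilon)$. At this value, by (C1)--(C3),
\begin{gather*}
\det J_a=\epsilon|\fy\gx|+\Oh(\epsilon^2)>0,\\
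\operatorname{tr}J_s=2\fo+\Oh(\epsilon)<0,\qquad
\det J_s=\epsilon(2\fo\gy-\fy\gx)+\Oh(\epsilon^2)>0.
\end{gather*}
So the eigenvalues of $J_a$ cross the imaginary axis with nonzero speed at
$\pm i\sqrt{\det J_a}$, while those of $J_s$ have negative real part. Hopf's theorem applies.

\smallskip
\textbf{Part (ii).}
The first assertion is Lemma~\ref{lem:cm}. For the count we verify the hypotheses of
Lemma~\ref{lem:count}. In case (a) we may increase $\nu$, so we assume $\nu\ge1/2$ there. Let
$\eta,K,L$ be the constants of that lemma.

\smallskip
\textbf{Step 1: Rescaling.}
Put
\[
\delta=\sqrt{\epsilon\,\Omega\go},\qquad s=\Omega w/\delta,\qquad \zeta=-\fy z/\delta .
\]
In a small ball $\Nb$ of radius $r$ we have $\dot s=\delta e/\go\ge\delta/2$. So every trajectory
leaves $\Nb$, and until then $s$ can serve as time. Evaluate the coefficients of
\eqref{eq:factor} along the trajectory. Since $1+\mu=-\fy\gx/(\Omega\go)$, the pair $(u,\zeta)$
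solves \eqref{eq:lin} with
\[
(A,B,C,D)=\frac{\go}{e}\Bigl(\frac a\delta,\ \frac b{\fy},\ (1+\mu)\frac c{\gx},\
\frac{\epsilon d}{\delta}\Bigr).
\]
Suppose that $\rho=\Oh(\epsilon)$ at some time. This persists in $\Nb$, because $l>0$. Using
\eqref{eq:a} and $\delta|s|=\Oh(r)$, we see that $B-1$, $C-1-\mu$ and $\js D$ are
$\Oh(r+\delta)$, and that
\[
A=(1+\Oh(r))\,s+(1+\Oh(r))\,\Gamma u^2/\delta+\Oh(\delta).
\]
Fix $r$ small. Since $\Gamma>0$, for small $\epsilon$ condition (H1) holds as long as the
trajectory stays in $\Nb$. The inequality in (H2) holds as long as, in addition,
\begin{equation}
4\Gamma u^2/\delta\le\eta\js .
\label{eq:small}
\end{equation}

\textbf{Step 2: Entry.}
Let $\alpha=\min(1,2\nu)$, and let $\eta_0>0$ be a small constant, to be fixed in Step~3. We
claim that for small $\Nb_0$ and $\epsilon$, the trajectory reaches, within $\Nb$ and before any
zero of $u$, a point where
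\begin{equation}
\begin{gathered}
s\le-L-1,\qquad \rho=\Oh(\epsilon),\\
|u|+|w|<\eta_0,\qquad \frac{u^2}{\delta|s|^{\alpha}}<\eta_0,\qquad
\Bigl|\frac{\zeta}{su}-1\Bigr|<\eta .
\end{gathered}
\label{eq:entry}
\end{equation}
Note that $\zeta/(su)=-\fy z/(\Omega uw)$, which on $\mathcal S$ equals $1+\Oh(|w|+u^2/|w|)$ by
\eqref{eq:Q}.

In case (a) we have $\alpha=1$ and $\delta|s|=|\Omega w|$. So the second line of
\eqref{eq:entry} consists of open conditions that do not involve $\epsilon$. By
Lemma~\ref{lem:reduced}, the reduced orbit stays in the interior of $\Nb$, with $u\ne0$ and
$\Omega w<0$, and satisfies these conditions at some time $\tau_1>\tau_0$. By Tikhonov's theorem
the trajectory does the same on $[\tau_0,\tau_1]$. At time $\tau_1$ we have $s\to-\infty$ as
$\epsilon\to0$, and $\rho$ is exponentially small because $\dot\rho=-l\rho$.

In case (b) the initial point already satisfies \eqref{eq:entry}. Indeed $s\to-\infty$ and
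$u\to0$ as $\epsilon\to0$, the ratio $u^2/\delta$ is bounded, and
$\rho=h(u,w,z,0)-h(u,w,z,\epsilon)=\Oh(\epsilon)$.

\smallskip
\textbf{Step 3: Passage.}
Let $s_0,u_0,w_0$ be the values at the point \eqref{eq:entry}. For small $\eta_0$,
\eqref{eq:small} holds strictly there. Let $s_1\le L+1$ be maximal such that the trajectory
stays in $\Nb$ and satisfies \eqref{eq:small} on $[s_0,s_1]$. Lemma~\ref{lem:count} applies on
this interval, where $|s|\le|s_0|$ and $1\le\js\le2|s_0|$. So \eqref{eq:decay} gives
\[
\frac{u^2}{\delta\js}=\Oh\Bigl(\frac{u_0^2}{\delta|s_0|^\alpha}\Bigr)=\Oh(\eta_0),\qquad
|u|+|w|+|z|=\Oh(|u_0|+|w_0|)=\Oh(\eta_0),
\]
and hence $v=h+\rho=\Oh(\eta_0+\epsilon)$. The constants do not depend on $\eta_0$, $\epsilon$
or the trajectory. We can therefore fix $\eta_0$ so small that, at $s_1$, \eqref{eq:small} is
strict and the trajectory is in the interior of $\Nb$. By maximality, $s_1=L+1$.

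Thus (H1)--(H3) hold from $s_0$ until the trajectory leaves $\Nb$, which happens after $s=L+1$.
Lemma~\ref{lem:count} gives exactly $\lfloor\mu\rfloor+1$ zeros of $u$, separated by
$\lfloor\mu\rfloor$ half turns. These occur for $s\in[-L,L+1]$, and $|s_0|$ is of order
$\epsilon^{-1/2}$. The bounds on $u$ and $z$ now follow from \eqref{eq:decay}.
\end{proof}

\begin{remark}
\label{rem:reading}
Theorem~\ref{thm:main} makes the statement in \cite{pedersen2026} precise in three ways.

First, by (C5) the point $p^*$ is not an equilibrium, so part (i) needs a parameter that moves
an equilibrium through it. We treat every transversal family and show that $g-\sigma$ is
always one.

Second, the count cannot hold for every trajectory that meets a neighborhood of $p^*$. For
example, $u\equiv0$ on the symmetric subspace. It concerns non-symmetric trajectories that
arrive along the attracting sheet, which is the situation that (C6) describes.

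Third, \cite{pedersen2026} prints the hypothesis $\lambda_1<\lambda_2<0$. This would always give
$\lfloor\lambda_2/\lambda_1\rfloor=0$, although the theorem asserts that SAOs occur. The result
on which it rests, \cite[Theorem~1]{kristiansen2023}, has $\lambda_2<\lambda_1<0$, and case (a)
covers that range completely. For the printed order, with the labels \eqref{eq:eig}, we obtain
the count zero from (a) if $1/2<\mu<1$, and from (b) if $\mu\le1/2$. In the latter range we make
no claim about trajectories that start farther from $\gamma$ than (b) allows.
\end{remark}

\section{The count in coupled FitzHugh-Nagumo units}
\label{sec:fhn}

The model of \cite{kristiansen2023} has $f=-x_1^3+3x_1-y+\beta(x_2-x_1)$ with $\beta<0$, and
$g=x-c_0$. It has a cusped singularity at $x^*=\sqrt{1-2\beta/3}$, where
\[
\fy=-1,\quad \gx=1,\quad \gy=0,\quad \go=x^*-c_0,\quad
\Omega=\frac{3x^*}{|\beta|},\quad \Gamma=\frac{9-5\beta}{|\beta|}.
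\]
Conditions (C1)--(C6) hold for $c_0<x^*$, and \eqref{eq:eig} gives
\[
\mu=\frac{|\beta|}{3x^*(x^*-c_0)}-1 .
\]
This is the ratio found in \cite{kristiansen2023}. For $\beta=-1$ and $c_0=1.24$ we get
$\mu\approx4.06$, so for small $\epsilon$ Theorem~\ref{thm:main} gives five zeros of $u$ and
four SAOs. The simulation at $\epsilon=0.01$ in \cite[Section~1.4]{kristiansen2023} shows the
same numbers.

\section{Discussion}
\label{sec:discussion}

The proof is short because the barriers tolerate an error in $A$ proportional to $1+|s|$. One
comparison therefore covers the approach to the cusp, the oscillations and the departure. The
hypothesis $\mu\notin\mathbb N$ leaves room for the stretching factor $\kappa$. The hypothesis
$\Gamma>0$ gives the cubic term the sign that preserves the upper barrier once $u$ has grown.

The zeros of $u$ are simple, so the passage multiplies the sign of $x_1-x_2$ by
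$(-1)^{\lfloor\mu\rfloor+1}$. The parity of the count thus decides which unit is ahead on leaving
$\Nb$, in line with the role of parity described in \cite{vo2026}.

Blow-up gives further information that is not part of the theorem proved here. For the
FitzHugh-Nagumo model, \cite{kristiansen2023} obtains the amplitude $\Oh(\epsilon^{\mu/2})$,
whereas we obtain every smaller exponent. It also treats the cusped saddle-node, where $\go$ is
of order $\sqrt\epsilon$. Finally, as in \cite{pedersen2026}, the result is local: mixed-mode
oscillations also require a mechanism that returns trajectories to the attracting sheet.

\end{document}
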